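# Why Quantile Model Averaging Works in the Tail: Automatic Calibration and a Faster Rate than Model Selection

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cross-validated averages of functional quantile regressions have been reported to pass more Value-at-Risk backtests than selected models, and to gain accuracy over them as the quantile level becomes extreme. We give a mechanism for each finding. First, we derive the violation probability of the averaged forecast to the order of the overfitting bias, with weights and models estimated from the same data. Cross-validation creates a correction to this bias although it does not target coverage. For homoscedastic errors, many folds and a wide range of candidates, averaging multiplies the bias in the tail by $-\xi$, where $\xi$ is the extreme value index. The bias thus cancels for normal and exponential tails and becomes conservative for heavy tails. Second, for short tails and sufficiently extreme levels, we find the exact polynomial rate of the best selected model and prove that averaging beats it by a power of the sample size. For nested least squares, the gain is known to be at most a factor of two.

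*Keywords:* Quantile prediction, Model averaging, Calibration, Extreme value index, Functional data.

## 1. Introduction

A Value-at-Risk (VaR) forecast is judged in two ways. Its check loss should be small, and the response should fall below it with the nominal probability $\tau$. Both goals are hard to meet with a functional covariate. Many coefficients must be estimated, while only about $n\tau$ of the $n$ observations lie in the tail.

Xu, Zhang, Chiou and Sun (2023) average functional linear quantile regressions (FLQR) over the number of principal components, with weights chosen by $K$-fold cross-validation. Two of their numerical findings stand out. For ten cryptocurrencies, the average passes calibration tests more often than each of six competitors. In simulations, its advantage in excess loss grows as $\tau$ decreases. Their optimality theorem explains neither finding, since it keeps $\tau$ away from zero and assumes that approximation error dominates estimation error.

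We ask what averaging does in the tail that selection cannot. Existing theory suggests a modest answer. A quantile regression with $p$ coefficients is violated too often, by about $(1/2-\tau)p/n$ (Bai et al. 2021), and every candidate errs in this same direction. Moreover, averaging nested least squares fits can at most halve the risk of the best one (Cui and Yang 2026). We show that neither fact limits quantile averaging. Our contributions are as follows.

1. Theorem 1 gives the violation probability of the cross-validated average. The regression signal enters only through two effective dimensions, and the error law through one constant. The theorem allows heteroscedasticity, non-Gaussian scores, misspecified candidates and $\tau\to0$. To our knowledge, it is the first coverage expansion for a quantile average with estimated weights.

2. Corollary 1 shows that the correction due to averaging has the same size as the overfitting bias. With many folds and a wide candidate range, the two cancel at every level for logistic errors. In the tail, their balance is determined by the extreme value index.

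3. Theorem 2 shows that averaging nested quantile regressions can improve the rate of convergence. The comparison is with every selection rule, including one that knows the realized excess loss of each model.

Section 2 reviews related work. Sections 3 and 4 define the model and the procedure. Section 5 states the results, and Section 6 concludes. The Supplementary Material contains the conditions and all proofs.

## 2. Literature Review

### 2.1. Coverage of quantile predictions

Quantile regression is due to Koenker and Bassett (1978). Kato (2012) developed its functional principal component version, and Chernozhukov (2005) its extremal theory in fixed dimension.

Bai et al. (2021) found the coverage bias $(1/2-\tau)p/n$ for Gaussian linear models with fixed $\tau$ and small limiting $p/n$. Franguridi et al. (2021) studied the second-order bias of the coefficients. Gibbs et al. (2025) connected leave-one-out coverage with dual variables and proposed explicit corrections. These papers concern a single model. We need the formula of Bai et al. under our own conditions, and prove that version as Lemma 4.

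### 2.2. Model averaging

Following Hansen (2007), the theory of quantile averaging has mainly compared estimated weights with oracle weights (Lu and Su 2015, Xu et al. 2023, Wu et al. 2026). Peng and Yang (2022) instead compared the averaging and selection oracles for nested least squares, and found that their risks have the same order. Cui and Yang (2026, Proposition 2) proved that the sharp lower bound for the risk ratio is $1/2$. Their improvements in order use non-nested candidates.

Combining forecasts is known to change their dispersion and calibration (Gneiting and Ranjan 2013, Lichtendahl et al. 2013, Fakoor et al. 2023). Taylor (2020) documents its benefits for VaR. Our proof uses a version of the ambiguity decomposition of Krogh and Vedelsby (1995). The new point is that cross-validation fixes the size of the ambiguity term, and that this size matches the overfitting bias.

## 3. Model and Estimation

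### 3.1. Model Set-up

Let $(Y_i,X_i)$, $i=0,\dots,n$, be independent copies of a scalar response $Y$ and a random curve $X$. Observation $0$ is to be predicted from the others. Let $z_1,z_2,\dots$ be the principal component scores of $X$, standardized to mean zero and variance one. For $\tau=\tau_n\in(0,1/2]$, the FLQR model is

$$
Y=Q(X)+\varepsilon,\qquad Q(X)=\theta_0+\sum_{j\ge1}\theta_jz_j,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau .
$$

We write $N=n\tau$ and denote the conditional density of $\varepsilon$ by $f(\cdot\mid X)$.

### 3.2. Quantile Prediction

Let $\rho(u)=u(\tau-\mathbf 1\{u\le0\})$ and $\mathcal L_p=\operatorname{span}\{1,z_1,\dots,z_{p-1}\}$. The fit $\widehat Q_p$ minimizes $\sum_{i=1}^n\rho\{Y_i-G(X_i)\}$ over $G\in\mathcal L_p$.

We treat the scores as observed. The proofs do not use that they come from eigenfunctions. For Gaussian curves, they therefore also apply to a basis estimated from independent data, after the scores are orthonormalized.

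## 4. Model Averaging for FLQR Model

### 4.1. Weighted Average Quantile Prediction

Take dimensions $p_0<\dots<p_M=P$, with $M\ge1$. For $\mathbf w$ in the probability simplex $\mathcal W$, let $\widehat Q_{\mathbf w}=\sum_mw_m\widehat Q_{p_m}$.

For a forecast $G$ built from the sample $\mathcal D_n$, define the excess final prediction error and the violation probabilities by

$$
\operatorname{EFPE}(G)=E[\rho\{Y_0-G(X_0)\}-\rho(\varepsilon_0)\mid\mathcal D_n],
$$

$$
V(G)=\mathbb P\{Y_0\le G(X_0)\mid\mathcal D_n\},\qquad \pi(G)=E\,V(G).
$$

The number $\pi(G)$ is the long-run violation frequency when the forecast is refitted on a rolling window of length $n$. Unconditional calibration means $\pi(G)=\tau$.

### 4.2. Weight Choice Criterion

Split the sample into $K\ge2$ equal folds $I_1,\dots,I_K$. A superscript $[-k]$ means that fold $k$ is omitted. As in Xu et al. (2023), $\widehat{\mathbf w}$ minimizes

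$$
\operatorname{CV}(\mathbf w)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\rho\{Y_i-\widehat Q^{[-k]}_{\mathbf w}(X_i)\}
$$

over $\mathcal W$. Two effective dimensions describe the resulting average:

$$
d_1=E\sum_m\widehat w_mp_m,\qquad d_2=E\sum_{m,l}\widehat w_m\widehat w_l\min(p_m,p_l).
$$

They satisfy $p_0\le d_2\le d_1$.

## 5. Asymptotic Results

### 5.1. Calibration of the Averaged Forecast

We first consider candidates with fewer coefficients than expected violations. Under Conditions 1–4, Lemma 4 gives, for every candidate,

$$
\pi(\widehat Q_{p_m})-\tau=\frac{p_m}{2n}\{1-2\tau+o(1)\}. \tag{5.1}
$$

In the tail, the relative error in the violation probability is about $p_m/(2N)$. Define

$$
A=\tau(1-\tau)\frac{E f'(0\mid X)}{\{Ef(0\mid X)\}^2}.
$$

**Theorem 1.** *Under Conditions 1–4 in the Supplementary Material,*

$$
\pi(\widehat Q_{\widehat{\mathbf w}})-\tau=\frac1{2n}\left[(1-2\tau)d_1-A\left\{d_1-p_0+\frac{d_2-p_0}{K-1}\right\}\right]+o\!\left(\frac{d_1}{n}\right).
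$$

The first term is the weighted mean of the biases (5.1). The second reflects the curvature of the error distribution function. Where that function is convex, averaging lowers the violation probability in proportion to the dispersion of the candidate forecasts. The first-order condition for the weights ties this dispersion to the estimation variance, whatever the signal.

To interpret the formula, consider location-scale errors $\varepsilon=\sigma(X)(e-q_\tau)$. Here $e$ is independent of $X$, with distribution function $F_e$, density $f_e$ and $\tau$th quantile $q_\tau$. Then

$$
A=H\,\tau(1-\tau)\frac{f_e'(q_\tau)}{f_e(q_\tau)^2},\qquad H=\frac{E\sigma(X)^{-2}}{\{E\sigma(X)^{-1}\}^2}\ge1. \tag{5.2}
$$

Let $\Lambda_n=2n\{\pi(\widehat Q_{\widehat{\mathbf w}})-\tau\}/d_1$. The corresponding number for a single model is $1-2\tau+o(1)$.

**Corollary 1.** *Assume Conditions 1–4 and $p_0=o(d_1)$. Let $\sigma$ be a fixed function bounded away from zero and infinity.*

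*(i) If $e$ is logistic, $\sigma$ is constant and $K\to\infty$, then $\Lambda_n\to0$, whether $\tau$ is fixed or tends to zero.*

*(ii) Suppose that $\tau\to0$ and that the von Mises condition $F_ef_e'/f_e^2\to1+\xi$ holds in the lower tail. Then*

$$
\Lambda_n=1-(1+\xi)H\left\{1+\frac{d_2}{(K-1)d_1}\right\}+o(1).
$$

*In particular, $\Lambda_n\to-\xi$ if $\sigma$ is constant and $K\to\infty$. If $\xi\ge0$, then $\limsup\Lambda_n\le-\xi$ for every $K$ and $\sigma$.*

The corollary follows by substituting (5.2) into Theorem 1. For part (i), the identity $f_e=F_e(1-F_e)$ gives $A=1-2\tau$.

For a heavy tail, every candidate is violated too often while their cross-validated average is conservative. Heteroscedasticity and a small number of folds both strengthen the correction. As an illustration, take $\tau=0.01$, constant $\sigma$ and large $K$. The leading coefficient is $0.98$ for a single model. For the average, it is $0.12$ under normal errors, $0$ under logistic errors and $-0.20$ under Student $t_4$ errors.

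### 5.2. A Faster Rate than Model Selection

For short tails, $\xi<0$, the correction in Corollary 1 can be incomplete. Averaging then has a different advantage.

Under Condition 5, the errors have a lower endpoint, near which their distribution function is of order $t^\alpha$. This corresponds to $\xi=-1/\alpha$. The approximation error of $\mathcal L_p$ has order $p^{-s}$. Let

$$
p_*=n^{1/(\alpha s+1)},\qquad h=p_*^{-s}=(p_*/n)^{1/\alpha}.
$$

We consider levels so extreme that $N\ll p_*$. The feasible forecast in the next result averages the fits already computed by cross-validation:

$$
\overline Q=K^{-1}\sum_{k=1}^K\widehat Q^{[-k]}_{\widehat{\mathbf w}} .
$$

**Theorem 2.** *Assume Condition 5, and let $\tau=n^{-\nu}$ with $\alpha s/(\alpha s+1)<\nu<1$. Let $K$ be fixed, and let the candidate dimensions be $1,2,4,\dots$ up to $n/4$. There is a constant $C$ such that, for all $\delta,D>0$, the following hold with probability $1-O(n^{-D})$.*

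*(i) The best single model, among all dimensions, satisfies*

$$
n^{-\delta}\le\frac{\min_{1\le p<n}\operatorname{EFPE}(\widehat Q_p)}{\tau h\,(p_*/N)^{\min(s,1)}}\le n^{\delta}.
$$

*(ii) Both $\min_{\mathbf w\in\mathcal W}\operatorname{EFPE}(\widehat Q_{\mathbf w})$ and $\operatorname{EFPE}(\overline Q)$ are at most $\tau h(\log n)^C$.*

Averaging therefore improves on every selection rule by a factor of at least $(p_*/N)^{\min(s,1)}n^{-o(1)}$. This factor is a positive power of $n$, and it grows as $\tau$ decreases. The procedure needs no knowledge of $\alpha$ or $s$. For uniform errors, $s=1$ and $\tau=n^{-3/4}$, the best selected model has excess loss $n^{-1+o(1)}$, while the average attains $n^{-5/4+o(1)}$.

The reason is as follows. A model of dimension $p_*$ estimates the shape of $Q$ well, but it is violated far more often than $\tau$. A small weight on the intercept-only model lowers the forecast enough to remove most of these violations, at little cost in shape. No single fit does both.

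## 6. Conclusion

Averaging helps in the tail because it acts on the violation probability. When there are fewer coefficients than expected violations, it offsets the overfitting bias by an amount governed by the extreme value index. When short tails call for more coefficients than that, it improves the rate of convergence.

Several cases are not covered. We assume independent observations and independent, observed scores, so sparse curves and eigenfunctions estimated from the same sample need further work. Theorem 1 uses a spaced grid of dimensions. The feasible part of Theorem 2 concerns $\overline Q$, and we have not proved it for the forecast refitted on the full sample.

# Supplementary Material

## S1. Conditions 1–5 for Theorems 1–2

The constants $c,C>0$ do not depend on $n$ and may change from line to line. Put $\bar f=Ef(0\mid X)$. The natural unit for $Y$ near the quantile is $\tau/\bar f$. In this unit, $\varepsilon$ has conditional density $\tau g$ and $\mathcal L_p$ has squared approximation error $B_p$, where

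$$
g(t\mid X)=f(\tau t/\bar f\mid X)/\bar f,\qquad B_p=(\bar f/\tau)^2\sum_{j\ge p}\theta_j^2 .
$$

Let $g_0=g(0\mid X)$ and $g_1=g'(0\mid X)$. Then $Eg_0=1$ and $A=(1-\tau)Eg_1$.

**Condition 1.** The scores are independent and uniformly sub-Gaussian. Each has a density that is at least $c$ on some interval of length $c$.

**Condition 2.** The conditional distribution function of $Y$ is continuous. For $|t|\le c$, we have $c\le g(t\mid X)\le C$ and $|g'(t\mid X)|+|g''(t\mid X)|\le C$.

**Condition 3.** $E\operatorname{Var}(g_k\mid z_1,\dots,z_{p_0-1})\to0$ for $k=0,1$.

**Condition 4.** For some $\ell=\ell_n\ge\log n$ and a sufficiently large absolute constant $C_0$,

$$
\min(P,N/P)\ge\ell^{C_0},\qquad \min_m\{p_0,\,p_m-p_{m-1}\}\ge P/\ell,\qquad B_{p_0}\le\ell P/N,\qquad K\le\ell .
$$

**Condition 5.** The scores are independent standard normal variables, and $Y=\mu(X)+e$. The function $\mu=\sum_{j\ge1}\theta_jz_j$ is fixed, with $\sum_{j\ge p}\theta_j^2\asymp p^{-2s}$ for some $s>0$. The error $e\in[0,1]$ is independent of $X$. Its distribution function $F$ is continuous, and $F(t)\asymp t^\alpha$ on $(0,1]$ for some $\alpha>0$.

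Condition 1 includes normal and uniform scores. Condition 2 holds for the location-scale errors of Corollary 1 with normal, logistic or Student $e$, also when $\tau\to0$. Condition 3 is trivial for constant $\sigma$. By martingale convergence, it also holds if $\sigma$ is a fixed function of the scores.

Condition 4 describes a window around the dimension that balances bias and variance. For example, let $\sigma$ be constant and $\theta_j^2\asymp j^{-2s-1}$. Put $p^\circ=(N\bar f^2/\tau^2)^{1/(2s+1)}$, and suppose that $p^\circ$ and $N/p^\circ$ grow polynomially. The powers of two between $p^\circ/\log n$ and $p^\circ\log n$ then satisfy Condition 4 for $K\le\log n$. By (S7) and (S8) below, $d_1\ge cp^\circ$, so $p_0=o(d_1)$ also holds.

## S2. Proofs of Theorems 1 and 2

A probability is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x\lesssim y$ if $x\le\ell^Cy$ for large $n$, w.o.p. when $x$ is random. The symbol $\widetilde O(y)$ denotes a term whose norm is $\lesssim y$. The exponents $C$ do not depend on $C_0$.

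### S2.1. Technical Lemmas

Assume Conditions 1–4. By scale equivariance, we may take $\bar f=\tau$. Let $r=(P/N)^{1/2}$, so that $P/n=\tau r^2$. Let $\psi_i=\tau-\mathbf 1\{\varepsilon_i\le0\}$, which is centered and independent of $X_i$.

For functions of $X$, put $\langle u,v\rangle=E(g_0uv)$. The norm $\|\cdot\|$ is equivalent to the $L_2$ norm. An affine function of the scores is sub-Gaussian with scale comparable to its norm. Moreover,

$$
|v(X_i)|\lesssim P^{1/2}\|v\|\quad\text{for all }i\text{ and all }v\in\mathcal L_P. \tag{S1}
$$

Let $\Pi_p$ be the orthogonal projection onto $\mathcal L_p$. For an index set $\mathcal I$ with $|\mathcal I|\ge n/\ell$, define $\Xi_{\mathcal I}\in\mathcal L_P$ by

$$
\langle\Xi_{\mathcal I},v\rangle=\frac1{\tau|\mathcal I|}\sum_{i\in\mathcal I}\psi_iv(X_i),\qquad v\in\mathcal L_P .
$$

Bernstein's inequality in each coordinate gives $\|\Xi_{\mathcal I}\|\le C\ell^{3/2}r$ w.o.p.

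A fit in $\mathcal L_p$ is optimal exactly when there are *dual variables* $\eta_i\in\partial\rho\{Y_i-\widehat Q_p(X_i)\}$ with $\sum_i\eta_iv(X_i)=0$ for all $v\in\mathcal L_p$. In particular, $\sum_i\eta_i=0$. Let $J=(\tau-1,\tau)$, and define $\chi$ by

$$
\mathbf 1\{\eta<0\}=\tau-\eta+\chi(\eta). \tag{S2}
$$

Then $|\chi|\le1$ on $J$, $\chi$ vanishes at both endpoints, and $\int_J\chi=1/2-\tau$.

The first lemma collects standard facts. For its last claim, see also Gibbs et al. (2025, Proposition 3.1).

**Lemma 1.** *Let $p\ge2$, and let the sample size exceed $p$. Almost surely, the fit and its dual variables are unique, and exactly $p$ dual variables lie in $J$. Their distributions have no atoms in $J$. Furthermore, $\eta_i<0$ if and only if $Y_i\le\widehat Q_p^{(i)}(X_i)$, where $\widehat Q_p^{(i)}$ is a fit without observation $i$.*

*Proof.* Some optimal fit interpolates a set $B$ of $p$ observations, and almost surely no other. For $j\in B$, let $\lambda_j\in\mathcal L_p$ equal one at $X_j$ and zero at the other points of $B$. Then $\eta_j=-\sum_{i\notin B}\eta_i\lambda_j(X_i)$.

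Since $\lambda_j$ is not constant, this sum has a continuous distribution for each fixed $B$ and each fixed choice of $\eta_i\in\{\tau-1,\tau\}$ outside $B$. There are finitely many such choices. Hence $\eta_j$ avoids any prescribed value, including the endpoints of $J$. Complementary slackness gives uniqueness.

Finally, $v\mapsto\eta_iv(X_i)$ is a subgradient at $\widehat Q_p$ of the objective without observation $i$. Thus $\eta_i(\widehat Q_p-\widehat Q_p^{(i)})(X_i)\ge0$. Adding $\eta_i\{Y_i-\widehat Q_p(X_i)\}\ge0$ gives $\eta_i\{Y_i-\widehat Q^{(i)}_p(X_i)\}\ge0$. Both factors are almost surely nonzero. ∎

The next two lemmas follow the usual route to a Bahadur representation in growing dimension (He and Shao 2000). Let

$$
\mathcal B=\{\Delta\in\mathcal L_P-Q:\|\Delta\|\le\ell^2r\}\cup\{0\}.
$$

**Lemma 2.** *Fix $\mathcal I$ with $|\mathcal I|\ge n/\ell$. Uniformly over $\Delta,\Delta'\in\mathcal B$, $v\in\mathcal L_P$, $\eta_i\in\partial\rho\{\varepsilon_i-\Delta(X_i)\}$ and $\eta_i'\in\partial\rho\{\varepsilon_i-\Delta'(X_i)\}$,*

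$$
\Big|\frac1{\tau|\mathcal I|}\sum_{i\in\mathcal I}(\eta_i'-\eta_i)v(X_i)-\langle\Delta-\Delta',v\rangle\Big|\lesssim\big(r\|\Delta-\Delta'\|^{1/2}+r^2\big)\|v\| .
$$

*Proof.* Fix $\Delta,\Delta'$ and a unit vector $v$. Let $W=(\mathbf 1\{\varepsilon\le\Delta\}-\mathbf 1\{\varepsilon\le\Delta'\})v$. W.o.p., $|\Delta(X)|$ and $|\Delta'(X)|$ are at most $c/2$, and $|v(X)|\le\ell$. Condition 2 and the sub-Gaussian tails give

$$
EW=\tau\langle\Delta-\Delta',v\rangle+\widetilde O(\tau r^2),\qquad E|W|^j\le j!(C\ell)^j(\tau\|\Delta-\Delta'\|+n^{-1}).
$$

By Bernstein's inequality, outside an event of probability $2e^{-P\ell^2}$, the centered sum of the $W_i$ is $\widetilde O\{(NP\|\Delta-\Delta'\|)^{1/2}+P\}$. With the same failure probability,

$$
\sum_{i\in\mathcal I}\mathbf 1\{|\varepsilon_i-\Delta(X_i)|\le n^{-3}\}|v(X_i)|\lesssim P .
$$

Take $n^{-5}$-nets of $\mathcal B$, including $0$, and of the unit sphere of $\mathcal L_P$. They have at most $n^{CP}$ points, so both bounds hold on the nets w.o.p. By (S1), passing to a net point changes function values at the observations by at most $n^{-3}$. Hence $\eta_i$ differs from $\tau-\mathbf 1\{\varepsilon_i\le\Delta(X_i)\}$, evaluated at the net point, only for observations counted in the last display. The same holds for $\eta_i'$. Divide by $\tau|\mathcal I|$. ∎

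**Lemma 3.** *Let $p$ be a candidate dimension and $|\mathcal I|\ge n/2$. The fit based on $\mathcal I$ equals $\Pi_p(Q+\Xi_{\mathcal I})+\widetilde O(r^{3/2})$. Deleting one observation changes it by $\widetilde O(r^2)$.*

*Proof.* Take $\Delta=\Pi_p(Q+\Xi_{\mathcal I})-Q+v$, with $v\in\mathcal L_p$ and $\|v\|\le r$. Then $\Delta\in\mathcal B$ w.o.p. Lemma 2 with $\Delta'=0$ gives

$$
-\frac1{\tau|\mathcal I|}\sum_{i\in\mathcal I}\eta_iv(X_i)=\|v\|^2+\widetilde O(r^{3/2}\|v\|).
$$

All outward radial derivatives of the convex objective are therefore positive on a sphere of radius $\ell^Cr^{3/2}$. This proves the first claim.

Let $v$ now be the change caused by deleting observation $i$. The two sets of dual equations give $\sum_{j\ne i}(\eta_j'-\eta_j)v(X_j)=\eta_iv(X_i)$. Lemma 2 and (S1) yield $\|v\|\lesssim r\|v\|^{1/2}+r^2+P^{1/2}/N$. Hence $\|v\|\lesssim r^2$. ∎

**Lemma 4.** *For every candidate dimension $p$, $\pi(\widehat Q_p)=\tau+(p/n)\{1/2-\tau+\widetilde O(r)\}$.*

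*Proof.* Fit the model to all $n+1$ observations. Exchangeability gives $E\eta_0=0$ and $\mathbb P(\eta_0\in J)=p/(n+1)$. By Lemma 1 and (S2), $\pi(\widehat Q_p)=\tau+E\chi(\eta_0)$. It suffices to show that, given $\eta_0\in J$, the law of $\eta_0$ is within $\widetilde O(r)$ of uniform in total variation. Write $x_i=(1,z_{i1},\dots,z_{i,p-1})^\top$.

*Step 1: reduction.* Let $U_i$ be the conditional distribution function of $Y_i$ evaluated at $Y_i$. It is uniform and independent of $X_i$. Call $i$ *lower* if $U_i\le\tau/2$, *upper* if $3\tau/2<U_i\le2\tau$, and *far* in either case. Far observations have $|\varepsilon_i|\ge c_1>0$. Define $S=\sum_{\rm far}\psi_ix_i$ and the reduced objective

$$
\sum_{\text{not far}}\rho(Y_i-x_i^\top\beta)-S^\top\beta .
$$

Its subgradients are those obtained by sending the far errors to $\pm\infty$. This leaves the error distribution function unchanged on $(-c_1,c_1)$, so the proofs of Lemmas 2 and 3 apply. W.o.p., there is a minimizer $\beta$ with $\|x^\top\beta-Q\|\lesssim r$. Choose it as a function of $S$ and the observations that are not far.

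Condition on those observations and on the labels. For each $j<p$, condition also on the unordered values of $z_{ij}$ within the lower group and within the upper group. This determines $\beta$. For a far $i$, the coordinates $z_{ij}$ are then independent and uniform on their respective sets. These values are $\widetilde O(1)$, and their vector of means has norm $\widetilde O(r)$.

Apply Hoeffding's inequality to the first $p-1$ scores, and the sub-Gaussian bound to $\sum_{j\ge p}\theta_jz_{ij}$. This gives $|x_i^\top\beta-Q(X_i)|\lesssim r$ for all far $i$. Thus, w.o.p., the reduced and original objectives differ by a constant near $\beta$. By convexity and Lemma 1, they have the same unique fit and dual variables.

*Step 2: shifting $S$.* Condition on the far set and on the remaining observations. W.o.p., there are $k\ge N/2$ far observations. Let $v\in\{-1,0,1\}\times\mathbb R^{p-1}$ satisfy $|v|\lesssim P^{1/2}$. We claim that, uniformly over Borel sets $\mathcal A$,

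$$
\mathbb P(S+v\in\mathcal A)\le\{1+\widetilde O(r)\}\mathbb P(S\in\mathcal A)+\text{negligible}. \tag{S3}
$$

The number $k_-$ of lower observations is binomial$(k,1/2)$. We may restrict attention to $|k_--k/2|\le\ell k^{1/2}$.

Suppose first that the intercept coordinate of $v$ is zero, and condition on the labels. By Condition 1, each score is, with probability $c$, a translate of $cT$. Here $T$ has density $\varphi(t)\propto\exp\{-1/(1-t^2)\}$ on $(-1,1)$. W.o.p., each coordinate $j$ has at least $cN$ such variables among the lower observations. Condition on their positions and on all other scores.

Shifting each of these variables by a common amount $\delta_j=O(|v_j|/N)$ moves $S$ to $S+v$. W.o.p., they all satisfy $|T|\le1-\ell^{-2}$. There and at the shifted points, the first two derivatives of $\log\varphi$ are $\widetilde O(1)$. The log density ratio is therefore

$$
\sum_{i,j}\delta_j(\log\varphi)'(T_{ij})+\widetilde O(|v|^2/N).
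$$

The summands are independent and symmetric. Hoeffding's inequality, given their absolute values, bounds this expression by $\widetilde O(|v|/N^{1/2})=\widetilde O(r)$. A change of variables proves (S3) in this case.

If the intercept coordinate is $\pm1$, switch the label of one far observation $i$ so that $S$ changes by $\pm x_i$. Condition on $x_i$, and apply the preceding argument to the remaining shift $v\mp x_i$. Adjacent binomial probabilities in the retained range have ratio $1+O(\ell/N^{1/2})$. This proves (S3).

*Step 3: uniformity.* Suppose that $\eta_0,\eta_1\in J$ in the reduced problem. If $\eta_0+u$ and $\eta_1+u'$ also lie in $J$, they are valid dual variables for the same fit when $S$ is replaced by $S-ux_0-u'x_1$.

Regard $J$ as a circle of length one. The rotation $(\eta_0,\eta_1)\mapsto(\eta_0+t,\eta_1-t)$ consists of at most four translations, each with $u+u'\in\{-1,0,1\}$. Put $\nu_0(B)=\mathbb P(\eta_0\in B,\eta_1\in J)$ for $B\subset J$. Step 1 and (S3) give

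$$
\nu_0(B)\le\{1+\widetilde O(r)\}\nu_0(B+t\bmod1)+\text{negligible}.
$$

Integrate over $t$, and apply the result to both $B$ and $J\setminus B$. This gives $\nu_0(B)/\nu_0(J)=|B|+\widetilde O(r)$. Exchangeability and Lemma 1 give $\nu_0(B)=\mathbb P(\eta_0\in B)(p-1)/n$, which completes the proof. ∎

The next lemma uses a leave-two-out argument in the manner of Devroye and Wagner (1979).

**Lemma 5.** *Let $\bar\psi=n^{-1}\sum_{i=1}^n\psi_i$. For every candidate dimension $p$,*

$$
E|V(\widehat Q_p)-\tau-\bar\psi|\lesssim\tau(r^{3/2}P^{-1/2}+r^2).
$$

*Proof.* Define

$$
h_i=\mathbf 1\{Y_i\le\widehat Q_p^{(i)}(X_i)\}-\mathbf 1\{\varepsilon_i\le0\}-V(\widehat Q_p^{(i)})+\tau .
$$

By Lemma 1 and (S2), the first indicators sum to $n\tau+O(P)$. By Lemma 3, $V(\widehat Q_p^{(i)})=V(\widehat Q_p)+\widetilde O(\tau r^2)$. Hence

$$
n^{-1}\sum_ih_i=\tau+\bar\psi-V(\widehat Q_p)+\widetilde O(\tau r^2).
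$$

Each $h_i$ is centered given the other observations, and $Eh_i^2\lesssim\tau r$.

Let $h_1',h_2'$ be the same quantities computed from the fit $\widehat Q_p^{(12)}$ without observations 1 and 2. Conditional centering gives $Eh_1h_2=E(h_1-h_1')(h_2-h_2')$. For $i=1,2$, the function $\widehat Q_p^{(i)}-\widehat Q_p^{(12)}$ is independent of $X_i$ and has norm $\widetilde O(r^2)$. Its value at $X_i$ is therefore $\widetilde O(r^2)$. Thus, w.o.p.,

$$
|h_i-h_i'|\le\mathbf 1\{|Y_i-\widehat Q_p^{(12)}(X_i)|\le\ell^Cr^2\}+\ell^C\tau r^2 .
$$

Given the other $n-2$ observations, these two bounds are independent, with means $\widetilde O(\tau r^2)$. It follows that $E(n^{-1}\sum_ih_i)^2\lesssim\tau r/n+\tau^2r^4$. Finally, $\tau r/n=\tau^2r^3/P$. ∎

**Lemma 6.** *Uniformly over $u\in\mathcal L_P$ orthogonal to $\mathcal L_{p_0}$,*

$$
Eu^2=\{1+o(1)\}\|u\|^2,\qquad E(g_1u^2)=\{Eg_1+o(1)\}\|u\|^2 .
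$$

*Proof.* Write $u=u_0+u_1$, where $u_0\in\mathcal L_{p_0}$ and $u_1$ is a combination of the later scores. Let $\bar g_k=E(g_k\mid z_1,\dots,z_{p_0-1})$. The variable $u_1$ is centered and independent of $(u_0,\bar g_0,\bar g_1)$. Condition 3, Hölder's inequality and the equivalence of fourth and second moments give

$$
\|u_0\|^2=-E\{(g_0-\bar g_0)u_0u_1\}=o(\|u_0\|\|u_1\|),\qquad E(g_ku_1^2)=\{Eg_k+o(1)\}Eu_1^2 .
$$

Since $Eg_0=1$, both claims follow. ∎

### S2.2. Proof of Theorem 1

Use the cumulative weights $\gamma_m=\sum_{l\ge m}w_l$, which range over $\Gamma=\{1\ge\gamma_1\ge\dots\ge\gamma_M\ge0\}$. Note that $M\le\ell$. Put $\epsilon_n=P^{-1/2}+r^{1/2}$. By Condition 4,

$$
\widetilde O(\tau r^2\epsilon_n)=o(p_0/n). \tag{S4}
$$

Write $\Xi$, $\Xi_k$ and $\Xi_{-k}$ for $\Xi_{\mathcal I}$ on the full sample, on fold $k$ and on its complement. Let $D_m=\Pi_{p_m}-\Pi_{p_{m-1}}$ and $\kappa=K/(K-1)$. Define

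$$
b_m=\|D_mQ\|^2,\qquad \omega_m=E\|D_m\Xi\|^2,\qquad a_m=b_m+\kappa\omega_m .
$$

We have $b_m\lesssim r^2$. Lemma 6, applied to an orthonormal basis of the range of $D_m$, gives

$$
\omega_m=\{1+o(1)\}(1-\tau)(p_m-p_{m-1})/N . \tag{S5}
$$

In particular, $1/a_m\lesssim r^{-2}$.

*Step 1: the weights.* Define

$$
\widehat a_m=\frac1K\sum_k\|D_m(Q+\Xi_{-k})\|^2,\qquad \widehat b_m=\frac1K\sum_k\langle D_m(Q+\Xi_k),D_m(Q+\Xi_{-k})\rangle .
$$

We claim that

$$
|\widehat a_m-a_m|+|\widehat b_m-b_m|+\big|\|D_m(Q+\Xi)\|^2-b_m-\omega_m\big|\lesssim r^2P^{-1/2}. \tag{S6}
$$

To see this, write $D_m\Xi_{\mathcal I}=\sum_iy_i$ as a sum of independent centered terms. Then

$$
\|D_m(Q+\Xi_{\mathcal I})\|^2=b_m+\sum_i\|y_i\|^2+2\sum_i\Big\langle y_i,D_mQ+\sum_{j<i}y_j\Big\rangle .
$$

By Bernstein's inequality, the first sum deviates from its mean by $\widetilde O(r^2N^{-1/2})$, and all partial sums of the $y_j$ have norm $\widetilde O(r)$. The second sum is a martingale. Stop it when a partial sum exceeds this bound, and apply the martingale Bernstein inequality. The result is $\widetilde O(rN^{-1/2})=\widetilde O(r^2P^{-1/2})$. The same bound for $\widehat b_m$ follows from Bernstein's inequality, because $\Xi_k$ and $\Xi_{-k}$ are independent. This proves (S6).

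By Lemma 3, $\widehat Q^{[-k]}_{p_m}-\widehat Q^{[-k]}_{p_{m-1}}=D_m(Q+\Xi_{-k})+\widetilde O(r^{3/2})$, and this function has norm $\widetilde O(r)$. Apply Lemma 2 on fold $k$, with this function as $v$ and with $\Delta'=0$. Uniformly in $\gamma$, the $m$th coordinate of every subgradient of $\operatorname{CV}/\tau$ is

$$
\frac1K\sum_k\big\langle\widehat Q^{[-k]}_{\mathbf w}-Q-\Xi_k,\,D_m(Q+\Xi_{-k})\big\rangle+\widetilde O(r^{5/2})=\widehat a_m\gamma_m-\widehat b_m+\widetilde O(r^{5/2}).
$$

Let $\widetilde\gamma$ minimize $\sum_m(\widehat a_m\gamma_m^2/2-\widehat b_m\gamma_m)$ over $\Gamma$. Let $\gamma^\circ$ be the deterministic minimizer obtained with $a_m,b_m$ instead.

Suppose that the subgradients of a convex function are within distance $t$ of the gradient of the first quadratic. Adding the two variational inequalities shows that their minimizers over $\Gamma$ are within $t/\min_m\widehat a_m\lesssim t/r^2$. Consequently,

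$$
|\widehat\gamma-\widetilde\gamma|\lesssim r^{1/2},\qquad|\widetilde\gamma-\gamma^\circ|\lesssim P^{-1/2}. \tag{S7}
$$

By (S1), replacing one observation by an independent copy changes $\widehat a_m$ and $\widehat b_m$ by $\widetilde O(rP^{1/2}/N)$. It therefore changes $\widetilde\gamma$ by $\widetilde O(N^{-1/2})$.

*Step 2: the first-order condition.* The $m$th term of the deterministic quadratic has its minimum at $b_m/a_m$. Truncating all coordinates from above, or the first $m$ from below, preserves $\Gamma$. Hence

$$
\min_{l\le m}b_l/a_l\le\gamma_m^\circ\le\max_lb_l/a_l<1. \tag{S8}
$$

Thus $t\gamma^\circ\in\Gamma$ for all $t$ near one. Differentiating in $t$ gives $\sum_m\gamma_m^\circ(1-\gamma_m^\circ)b_m=\kappa\sum_m\omega_m(\gamma_m^\circ)^2$. This eliminates the signal:

$$
\sum_m\gamma_m^\circ(1-\gamma_m^\circ)(b_m+\omega_m)=\sum_m\omega_m\Big\{\gamma_m^\circ+\frac{(\gamma_m^\circ)^2}{K-1}\Big\}. \tag{S9}
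$$

Summation by parts and (S7) also give

$$
d_j=p_0+\sum_m(p_m-p_{m-1})(\gamma_m^\circ)^j+o(p_0),\qquad j=1,2. \tag{S10}
$$

*Step 3: the effect of averaging.* Write $V_m=V(\widehat Q_{p_m})$, and let $E_X$ integrate over a new covariate only. For $\Delta\in\mathcal B$, Condition 2 gives

$$
V(Q+\Delta)=\tau\{1+E_X(g_0\Delta)+E_X(g_1\Delta^2)/2\}+\widetilde O(\tau r^3).
$$

The constant and linear terms commute with averaging. Therefore

$$
V(\widehat Q_{\widehat{\mathbf w}})-\sum_m\widehat w_mV_m=-\frac\tau2\sum_m\widehat w_mE_X\{g_1(\widehat Q_{p_m}-\widehat Q_{\widehat{\mathbf w}})^2\}+\widetilde O(\tau r^3).
$$

By Lemma 3,

$$
\widehat Q_{p_m}-\widehat Q_{\widehat{\mathbf w}}=\sum_{l=1}^M(\mathbf 1\{l\le m\}-\widehat\gamma_l)D_l(Q+\Xi)+\widetilde O(r^{3/2}).
$$

The terms of this sum are orthogonal to each other and to $\mathcal L_{p_0}$. Lemma 6 then gives

$$
V(\widehat Q_{\widehat{\mathbf w}})-\sum_m\widehat w_mV_m=-\frac\tau2\{Eg_1+o(1)\}\sum_l\widehat\gamma_l(1-\widehat\gamma_l)\|D_l(Q+\Xi)\|^2+\widetilde O(\tau r^{5/2}).
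$$

The left side is bounded, so the exceptional events do not affect its expectation at this order. Combining (S4)–(S7), (S9) and (S10), we obtain

$$
E\Big\{V(\widehat Q_{\widehat{\mathbf w}})-\sum_m\widehat w_mV_m\Big\}=-\frac A{2n}\Big\{d_1-p_0+\frac{d_2-p_0}{K-1}\Big\}+o(d_1/n). \tag{S11}
$$

*Step 4: dependence between weights and fits.* The $V_m$ may fluctuate by much more than their biases, so convergence of the weights is not enough. We show that

$$
E\{(\widehat\gamma_m-\gamma_m^\circ)(V_m-V_{m-1})\}=\widetilde O(\tau r^2\epsilon_n). \tag{S12}
$$

The common term $\bar\psi$ in Lemma 5 cancels in $V_m-V_{m-1}$. By (S7), the contribution of $\widehat\gamma_m-\widetilde\gamma_m$ is

$$
\widetilde O\{r^{1/2}\tau(r^{3/2}P^{-1/2}+r^2)\}=\widetilde O(\tau r^2\epsilon_n).
$$

It remains to treat $W=\widetilde\gamma_m-\gamma_m^\circ$. Let $\eta_{m,i}$ be the dual variables of model $m$ fitted to all $n+1$ observations. Put $\zeta_i=\eta_{m,i}-\eta_{m-1,i}$. Since $W$ does not depend on observation $0$, Lemma 1 and (S2) give

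$$
E\{W(V_m-V_{m-1})\}=E[W\{\chi(\eta_{m,0})-\chi(\eta_{m-1,0})\}]-E(W\zeta_0).
$$

Each $\chi$ term is nonzero with probability at most $P/n$. By (S7), the first expectation on the right is $\widetilde O(\tau r^2P^{-1/2})$.

Let $W^{[i]}$ be $W$ with observation $i$ replaced by observation $0$, and let $W^{[0]}=W$. Exchanging these two observations gives $E(W\zeta_0)=E(W^{[i]}\zeta_i)$. Since $\sum_{i=0}^n\zeta_i=0$,

$$
E(W\zeta_0)=\frac1{n+1}\sum_{i=0}^nE\{(W^{[i]}-W)\zeta_i\}.
$$

Step 1 gives $|W^{[i]}-W|\lesssim N^{-1/2}$. Also, $\zeta_0\ne0$ requires that one of its two dual variables lie in $J$, or that $Y_0$ lie between the two forecasts. Hence $E|\zeta_i|\lesssim P/n+\tau r\lesssim\tau r$. It follows that $|E(W\zeta_0)|\lesssim\tau rN^{-1/2}=\tau r^2P^{-1/2}$, which proves (S12).

Finally, $\sum_mw_mV_m=V_0+\sum_{m\ge1}\gamma_m(V_m-V_{m-1})$. By (S12), Lemma 4 and (S10),

$$
E\sum_m\widehat w_mV_m=\sum_mw_m^\circ\,\pi(\widehat Q_{p_m})+o(p_0/n)=\tau+\frac{(1-2\tau)d_1}{2n}+o(d_1/n).
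$$

Adding (S11) proves Theorem 1. ∎

### S2.3. Proof of Theorem 2

Here $\ell=\log n$, and constants and exponents may depend on the model, $\nu$ and $K$. Let $q\asymp\tau^{1/\alpha}$ be a $\tau$th quantile of $e$. Since $N\le p_*$, we have $q\le Ch$.

For a forecast $G$, put $\Delta=G-\mu$. Given the data, $\Delta(X_0)$ is normal, say with mean $m$ and standard deviation $v$. For $G\in\mathcal L_p$, we have $v\ge cp^{-s}$ and $\Delta=m+u^\top\widetilde z$ with $|u|=v$. Here $\widetilde z\sim N(0,I_p)$ consists of $z_1,\dots,z_{p-1}$ and the normalized omitted part of $\mu$.

We have $\operatorname{EFPE}(G)=E_XR(\Delta)$, where $R(t)=\int_q^t\{F(y)-\tau\}\,dy$. Since $F(t/2)\ge2\tau$ for $t\ge C_1q$,

$$
c\tau|t|-C\tau q\le R(t)\le\tau(q+|t|)+t_+F(t), \tag{S13}
$$

$$
R(t)\ge tF(t/2)/4\qquad(t\ge C_1q). \tag{S14}
$$

*Step 1: lower bound for selection.* Let $C_2$ be a large constant. If $p\le C_2N$, then (S13) and $q=o(N^{-s})$ give

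$$
\operatorname{EFPE}(\widehat Q_p)\ge c\tau N^{-s}=c\tau h(p_*/N)^s.
$$

Now let $p>C_2N$, and put $t_0=c_0(p/n)^{1/\alpha}$. Choose $c_0$ small enough that, w.o.p., at most $p/2$ errors are below $t_0$. Then choose $C_2$ so that $t_0\ge C_1q$.

Fix $\delta>0$. Cover $(t_0,1]$ by $L=O(1+1/\delta)$ intervals $(t,n^\delta t]$, with $t=t_0n^{j\delta}<1$. W.o.p., each contains at most $n_t=Cn^{1+\alpha\delta}t^\alpha$ errors. The fit interpolates $p$ observations, and at these $\Delta(X_i)=e_i$. One interval therefore contains the errors of $k=\lceil p/(2L)\rceil$ interpolated observations.

Condition on the errors. For a fixed set $B$ of $k$ observations, Gaussian concentration gives

$$
\mathbb P\Big(\Big|k^{-1/2}\sum_{i\in B}\widetilde z_i\Big|>p^{1/2}+y\Big)\le\exp(-y^2/2).
$$

Each interval has at most $(3n_t/k)^k$ subsets of size $k$. Take $y^2=2k\log(3n_t/k)+2k$. A union bound shows that, w.o.p., the mean of $\widetilde z_i$ over every such subset has norm at most

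$$
y_t=\{2\log(n_t/k)\}^{1/2}+C_\delta .
$$

Averaging $\Delta(X_i)>t$ over the $k$ interpolated observations gives $t<m+vy_t$. For large $n$, the normal tail bound now gives

$$
\mathbb P_X(\Delta\ge t+v)\ge1-\Phi(y_t+1)\ge n^{-\delta}k/n_t .
$$

On this event, $R(\Delta)\ge c(t+v)t^\alpha$ by (S14). Hence, w.o.p., simultaneously for all $p>C_2N$,

$$
\operatorname{EFPE}(\widehat Q_p)\ge c_\delta n^{-(1+\alpha)\delta}\,\frac pn\big\{(p/n)^{1/\alpha}+p^{-s}\big\}.
$$

For $p\ge p_*$, we have $(p/n)^{1+1/\alpha}\ge\tau h\,p_*/N$. On $[N,p_*]$, the function $p^{1-s}/n$ is monotone, with endpoint values $\tau h(p_*/N)^s$ and $\tau h\,p_*/N$. Since $\delta$ is arbitrary, the lower bound in (i) follows.

*Step 2: upper bound for single models.* We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993). For a class of sets of VC dimension $d$, it states that, with probability at least $1-\exp(-y)$, every set in the class satisfies

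$$
\mathbb P(B)\le2\mathbb P_n(B)+C(d\log n+y)/n .
$$

A quantile regression with an intercept has at most $n\tau$ negative residuals. Therefore

$$
E_XF(\Delta)\lesssim\tau+p/n. \tag{S15}
$$

Let $N\le p\le2p_*$. Since $\Delta\ge m+v$ with a fixed positive probability, (S15) implies $m+v\lesssim(p/n)^{1/\alpha}\le Cp^{-s}$.

For the other direction, consider $G_0=\sum_{j<p}\theta_jz_j-\ell p^{-s}$. W.o.p., $-2\ell p^{-s}\le(G_0-\mu)(X_i)\le0$ for all $i$, so $G_0$ lies below every response. Since $\rho(y)\ge\tau y$, optimality gives

$$
\tau\sum_i\{Y_i-\widehat Q_p(X_i)\}\le\sum_i\rho\{Y_i-G_0(X_i)\}=\tau\sum_i\{Y_i-G_0(X_i)\}.
$$

Thus the sample mean of $\Delta(X_i)$ is at least $-2\ell p^{-s}$. The sample mean of $\widetilde z_i$ has norm at most $1/2$ w.o.p., so $m+v/2\ge-2\ell p^{-s}$. Combining the two directions gives

$$
|m|+v\lesssim p^{-s}. \tag{S16}
$$

By (S13), (S15) and (S16), $\operatorname{EFPE}(\widehat Q_p)\lesssim p^{1-s}/n$. Taking $p=\lceil N\rceil$ or $p=\lceil p_*\rceil$ completes the proof of (i).

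*Step 3: a good average.* Take the candidate $p\in[p_*,2p_*)$. Let $\Delta_p=\widehat Q_p-\mu$ and $\Delta_1=\widehat Q_1-\mu$. By (S16), $|\Delta_p(X_0)|\lesssim h$.

The variable $\Delta_1(X_0)$ is normal, with a fixed positive variance and mean $\widetilde O(1)$. By (S15), $\mathbb P_X(\Delta_1\ge1/\ell)\lesssim\tau$. Moving a normal threshold by $O(1/\ell)$ changes its tail probability by a bounded factor, unless the threshold exceeds $\ell$ standard deviations. In that case both probabilities are negligible. Hence $\mathbb P_X(\Delta_1\ge-1/\ell)\lesssim\tau$.

Let $\mathbf w^*$ put weight $\lambda=\ell^Ch$ on $\widehat Q_1$ and weight $1-\lambda$ on $\widehat Q_p$. Choose $C$ so that $|\Delta_p(X_0)|\le\lambda/\ell$ w.o.p. The mixture $\Delta=\lambda\Delta_1+(1-\lambda)\Delta_p$ is then $\widetilde O(h)$, and it is positive with probability $\widetilde O(\tau)$. By (S13),

$$
\operatorname{EFPE}(\widehat Q_{\mathbf w^*})\lesssim\tau h. \tag{S17}
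$$

The same deterministic weights give this bound for each $\widehat Q^{[-k]}_{\mathbf w^*}$, since its training sample has size at least $n/2$.

*Step 4: cross-validation.* Fix $k$ and $\mathbf w$, and condition on the observations outside fold $k$. For $\Delta=\widehat Q^{[-k]}_{\mathbf w}-\mu$, put

$$
Z=\rho(e-\Delta)-\rho(e-q),\qquad R_k(\mathbf w)=EZ,
$$

$$
T=R_k(\mathbf w)+\tau q,\qquad a=(E\Delta^2)^{1/2}+q .
$$

By (S13) and normality, $a\le CT/\tau$. Convexity gives $Z\ge-\psi(\Delta-q)$, where $\psi=\tau-\mathbf 1\{e\le q\}$ is independent of $\Delta$. Hence $EZ_-\le2\tau a$ and $E|Z|\le CT$. Since $|Z|\le|\Delta-q|$, truncation at $\ell a$ gives

$$
E|Z|^j\le j!(C\ell T/\tau)^{j-1}T,\qquad j\ge2 .
$$

By Bernstein's inequality, outside an event of probability $2\exp(-\ell^3)$, the mean of $Z$ over fold $k$ is within $CT(\ell^2N^{-1/2}+\ell^4/N)\le T/4$ of $R_k(\mathbf w)$.

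To make this uniform in $\mathbf w$, note that all fitted coefficients are polynomially bounded in $n$ w.o.p. Indeed, comparison with the zero fit gives $\tau\sum|Y_i-\widehat Q_p^{[-k]}(X_i)|\le\sum|Y_i|$ over the training sample. The Gaussian design with intercept has at least twice as many rows as columns, so its smallest singular value exceeds one w.o.p.

Both the fold mean and $R_k$ are thus Lipschitz in $\mathbf w$ with polynomial constants, while $T\ge\tau q\ge n^{-C}$. There are $O(\ell)$ candidates, so a sufficiently fine polynomial net of $\mathcal W$ has $\exp\{O(\ell^2)\}$ points. It follows that, w.o.p., the deviation is at most $\{R_k(\mathbf w)+\tau q\}/2$ for all $k$ and $\mathbf w$.

Now use $\operatorname{CV}(\widehat{\mathbf w})\le\operatorname{CV}(\mathbf w^*)$, the convexity of $\rho$ and (S17):

$$
\operatorname{EFPE}(\overline Q)\le\frac1K\sum_kR_k(\widehat{\mathbf w})\le\frac3K\sum_kR_k(\mathbf w^*)+2\tau q\lesssim\tau h .
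$$

This proves (ii). ∎

## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics* 47, 207–217.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. arXiv:2106.05515.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* 33, 806–839.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25, 202–207.

Fakoor, R., Kim, T., Mueller, J., Smola, A. J. and Tibshirani, R. J. (2023). Flexible model aggregation for quantile regression. *Journal of Machine Learning Research* 24, 1–45.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2021). Conditional quantile estimators: a small sample theory. arXiv:2011.03073.

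Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics* 7, 1747–1782.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis* 73, 120–135.

Kato, K. (2012). Estimation in functional linear quantile regression. *Annals of Statistics* 40, 3108–3136.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems* 7.

Lichtendahl, K. C., Grushka-Cockayne, Y. and Winkler, R. L. (2013). Is it better to average probabilities or quantiles? *Management Science* 59, 1594–1611.

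Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* 188, 40–58.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Taylor, J. W. (2020). Forecast combinations for value at risk and expected shortfall. *International Journal of Forecasting* 36, 428–441.

Wu, J., Zhang, X. and Zeng, J. (2026). Expected shortfall model averaging. arXiv:2608.26805.

Xu, W., Zhang, X., Chiou, J.-M. and Sun, Y. (2023). Functional data-driven quantile model averaging with application to cryptocurrencies. arXiv preprint.
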